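# Gated Linear Networks Need Doubly Exponential Time to Reach Their Implicit Bias on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit-bias theorem describes a trained network only if training lasts long enough to approach the limit. Lippl, Abbott and Chung (2022) identified the limit of a two-layer gated linear network (GLN) with a group-lasso support vector machine (SVM), but observed that trained networks often disagree with this SVM. We solve the training dynamics exactly for random gates and $N$ Gaussian inputs, in the limit of large $N$ and dimension $D\gg N\ln N$. The network disagrees with the SVM on a constant fraction of test inputs for $\exp\exp(\Theta(\min\{\sqrt D,D/N\}))$ steps, and agrees with it afterwards. This holds with a constant learning rate and an initialization of ordinary size. The network can even generalize almost perfectly for doubly exponentially many steps while its limit is barely better than chance.

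## 1 Introduction

On separable data, gradient descent keeps changing a classifier long after the training error has vanished. Linear predictors approach the maximum margin direction (Soudry et al., 2018), and homogeneous networks approach stationary points of a margin problem in their weights (Lyu and Li, 2020). For two-layer GLNs, Lippl et al. (2022) turned this description into a convex program, the SVM-GLN. They found that it disagrees with the trained network on more than 10% of MNIST validation images. They left open whether the cause is finite training time or convergence to different stationary points.

How far can their asymptotic result be improved toward a finite-time guarantee? Convergence is known to be logarithmically slow for linear predictors (Soudry et al., 2018). Smorodinsky et al. (2026) proved a $\Theta(1/\ln t)$ rate for a two-neuron ReLU network on two points. These bounds are singly exponential in the inverse accuracy and say little at constant accuracy. Moroshko et al. (2020) and Lyu et al. (2024) obtained long delays by sending the initialization scale to infinity. The latter, using small weight decay, also exhibited a late drop in test accuracy, which they call misgrokking.

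We show that GLNs produce a doubly exponential delay on typical data, without large initialization or weight decay.

- We derive the test error of gradient descent and its disagreement with the SVM-GLN, uniformly over all steps $t\ge N$. Both are governed by an explicit differential equation in the time $\ln\ln t$. We assume no convergence of the loss, weights or gradients.
- Agreement at constant accuracy takes $\exp\exp(\Theta(\min\{\sqrt D,D/N\}))$ steps. To our knowledge, this is the first average-case bound of this order for an implicit bias.
- For $N\ll\sqrt D$ and a large number $H$ of hidden units, the network stays on a plateau for $\exp\exp(3\sqrt{D\ln H})$ steps. Its test error there can be arbitrarily close to $0$ while that of the SVM-GLN is arbitrarily close to $1/2$.
- The sample size $N\asymp\sqrt D$ separates two regimes. Below it, the GLN norm selects one unit and late training hurts. Above it, the norm spreads weight evenly and late training helps.

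## 2 Gated Linear Networks on Random Data

A two-layer GLN has $H$ hidden units, each with $C$ contexts. Unit $h$ has an output weight $a_h\in\mathbb R$, input weights $W_h=(W_{h1},\dots,W_{hC})\in\mathbb R^{CD}$, and a fixed gate $\gamma_h:\mathbb R^D\to\{1,\dots,C\}$. The network computes
$$f(x)=\sum_{h=1}^H\langle\zeta_{h\gamma_h(x)},x\rangle,\qquad \zeta_h=a_hW_h .$$
Its *normalized margin* on data $(x_n,y_n)_{n\le N}$ is $\min_n y_nf(x_n)/\sum_h\|\zeta_h\|$. An *SVM-GLN* $f^*$ is any solution of
$$\min\sum_h\|\zeta_h\|\quad\text{s.t. } y_nf(x_n)\ge1\text{ for all }n. \tag{1}$$

**Gates.** Let $C\ge2$ be a power of two. Each gate is the sign pattern of $\log_2C$ hyperplanes through the origin, with independent uniformly random unit normals.

**Data.** Examples are drawn independently as
$$x=y\xi+z,\qquad y\text{ uniform on }\{\pm1\},\qquad z\sim\mathcal N(0,I/D).$$
The shared vector $\xi$ has a uniformly random direction and $\|\xi\|^2=\rho/\sqrt{ND}$. The constant $\rho\ge0$ measures the signal, and $\rho=0$ gives random labels.

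**Training.** Let $f_t$ be the network after $t$ steps of gradient descent on $L=\frac1N\sum_n\ln(1+\exp(-y_nf(x_n)))$, with any constant learning rate $\eta>0$. The initial values $a_h^{(0)}$ are arbitrary nonzero constants. The vectors $W_h^{(0)}$ are deterministic, with norms bounded in $D$.

We fix $H,C,\rho,\eta$ and let $D\to\infty$ with $N\to\infty$ and $N\ln N=o(D)$. For a fresh example, we write
$$\operatorname{err}(f)=\Pr[yf(x)\le0],\qquad \operatorname{inc}(f,f')=\Pr[\operatorname{sign}f(x)\ne\operatorname{sign}f'(x)].$$
The second quantity is the *inconsistency* measured by Lippl et al. (2022).

## 3 Exact Finite-Time Behavior of Learning

### 3.1 Background: Competition Between Units

A group-lasso SVM chooses a convex combination of kernels (Bach et al., 2004). In (1), unit $h$ contributes the kernel $\langle x,x'\rangle1\{\gamma_h(x)=\gamma_h(x')\}$, and its coefficient is its *share* $\|\zeta_h\|/\sum_j\|\zeta_j\|$.

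Under gradient descent, such shares change multiplicatively, on a clock given by the logarithm of the weight norm. This idea appears in Chizat and Bach (2020) and Telgarsky (2022), including for neurons whose directions are held fixed. Saxe et al. (2022) describe a related race between the pathways of a gated network. What is special to GLNs is that every unit sees every example exactly once. On high-dimensional data all the kernels are therefore close to the identity, and the race is nearly tied.

### 3.2 The Limiting Dynamics

Let $\sigma=\sqrt{C-1}/C$, and define
$$\frac1\Lambda=\frac{\sigma}{\sqrt{2D}}+\frac{\sigma^2N}{D},\qquad \kappa=\lim\Lambda\frac{\sigma^2N}{D}\in[0,1],\qquad \tau_t=\frac{\ln\ln t}{\Lambda}.$$
We assume that the limit $\kappa$ exists. Note that $\Lambda\asymp\min\{\sqrt D,D/N\}$. We have $\kappa=0$ for $N\ll\sqrt D$ and $\kappa=1$ for $N\gg\sqrt D$.

For $Z\sim\mathcal N(0,I_H)$, consider the function
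$$V(\mu)=(1-\kappa)\langle Z,\mu\rangle-\tfrac\kappa2\|\mu\|^2$$
on the probability simplex. Almost surely it has a unique maximizer $\mu^*$. Let $\mu(\tau)$ solve the replicator equation
$$\dot\mu_h=\mu_h\big(\partial_hV(\mu)-\langle\mu,\nabla V(\mu)\rangle\big),\qquad \mu_h(0)\propto(a_h^{(0)})^2. \tag{2}$$

Finally, take further independent standard normals $G_0,\dots,G_H$ and put $Y(\mu)=\rho+G_0+\sqrt{C-1}\sum_h\mu_hG_h$. With $\Phi$ the standard normal distribution function, define
$$\mathcal E(\mu)=\Pr[Y(\mu)<0]=\Phi\left(\frac{-\rho}{\sqrt{1+(C-1)\|\mu\|^2}}\right),\qquad \mathcal I(\mu,\nu)=\Pr[Y(\mu)Y(\nu)<0].$$

**Theorem 3.1.** *The training problems for different $D$ can be coupled with $Z$ so that almost surely the following hold as $D\to\infty$.*

1. *The shares of every SVM-GLN tend to $\mu^*$, and $\operatorname{err}(f^*)\to\mathcal E(\mu^*)$.*
2. *Uniformly over all $t\ge N$, the shares of $f_t$ are $\mu(\tau_t)+o(1)$, its training error is $o(1)$, and*
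$$\operatorname{err}(f_t)=\mathcal E(\mu(\tau_t))+o(1),\qquad \operatorname{inc}(f_t,f^*)=\mathcal I(\mu(\tau_t),\mu^*)+o(1).$$
3. *For an absolute constant $c$, uniformly over $t\ge\exp(D^c)$, the normalized margin of $f_t$ is $1-o(1)$ times that of $f^*$.*

*Moreover, $\mu(\tau)\to\mu^*$ as $\tau\to\infty$.*

At $t=\exp(D^c)$ we still have $\tau_t\to0$. The margin is thus essentially optimal before the predictions have begun to move toward those of the SVM-GLN.

### 3.3 Proof Sketch

The full proof is in Appendix A.

Within $N$ steps, every unit aligns with its own contextwise sums of the vectors $y_nx_n$. The units then grow at almost equal rates. Sampling noise in the lengths of these sums separates the rates by order $D^{-1/2}$, which gives the linear term of $V$. In addition, the examples must be reweighted to equalize their margins. This slows units with large shares by order $N/D$, which gives the quadratic term.

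The shares therefore move only once $\ln\sum_h\|\zeta_h\|$ reaches order $\Lambda$. With an exponential-tailed loss, that logarithm is essentially $\ln\ln t$.

The difficulty is to resolve these small differences over arbitrarily many discrete steps. We use the positivity of the loss gradients to show that all units weight the examples alike. A potential function then identifies the common weighting and absorbs the discretization error.

## 4 Limits of the Infinite-Time Description

### 4.1 Agreement Takes Doubly Exponential Time

For $H=1$, Theorem 3.1 shows that $N$ steps suffice for agreement. A second hidden unit changes this.

**Corollary 4.1.** *Let $H\ge2$. If $\kappa=1$, assume that the $|a_h^{(0)}|$ are not all equal. Almost surely $\beta_0=\mathcal I(\mu(0),\mu^*)>0$, and for each $\beta\in(0,\beta_0)$ there are $0<\tau_-<\tau_+$, depending on $Z$ but not on $D$, such that for large $D$*
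$$\operatorname{inc}(f_t,f^*)>\beta\quad\text{for all }N\le t\le\exp\exp(\tau_-\Lambda),$$
$$\operatorname{inc}(f_t,f^*)<\beta\quad\text{for all }t\ge\exp\exp(\tau_+\Lambda).$$

*Proof.* The interior point $\mu(0)$ maximizes $V$ only if $(1-\kappa)Z_h-\kappa\mu_h(0)$ is the same for all $h$. This has probability zero for $\kappa<1$ and is excluded for $\kappa=1$. For $\mu\ne\nu$, the Gaussian pair $(Y(\mu),Y(\nu))$ is nondegenerate, so $\beta_0>0$. The function $\mathcal I(\mu(\tau),\mu^*)$ is continuous and tends to zero. Now apply Theorem 3.1. ∎

### 4.2 The Limit Can Be Near Chance While the Network Generalizes

Suppose that $N=o(\sqrt D)$ and the $|a_h^{(0)}|$ are equal. Then (2) gives
$$\mu_h(\tau)=\frac{\exp(\tau Z_h)}{\sum_j\exp(\tau Z_j)}. \tag{3}$$
This is the Gibbs measure of the random energy model (Derrida, 1981), with $\tau_t$ as inverse temperature. The SVM-GLN is its ground state, in which one unit holds the whole share.

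**Corollary 4.2.** *In this setting, fix $C,\rho$ and $\beta>0$. For all large $H$, and then all large $D$, the following holds with probability at least $1-\beta$. For every $N\le t\le\exp\exp(3\sqrt{D\ln H})$,*
$$|\operatorname{err}(f_t)-\Phi(-\rho)|\le\beta,\qquad |\operatorname{err}(f^*)-\Phi(-\rho/\sqrt C)|\le\beta .$$
*If $\rho=0$, then also $|\operatorname{inc}(f_t,f^*)-\frac1\pi\arccos C^{-1/2}|\le\beta$.*

*Proof.* Since $\sigma\le\frac12$, these steps have $\tau_t\le\bar\tau:=0.8\sqrt{2\ln H}$ for large $D$. With probability tending to one as $H\to\infty$, we have $\max_hZ_h\le\sqrt{2\ln H}$, and $H^{0.36-o(1)}$ of the $Z_h$ exceed $\bar\tau$. The largest weight in (3) increases with $\tau$. So for $\tau\le\bar\tau$ it is at most
$$\exp\big(\bar\tau(\sqrt{2\ln H}-\bar\tau)\big)\,H^{-0.36+o(1)}=H^{-0.04+o(1)}.$$
Hence $\|\mu(\tau)\|^2$ and $\langle\mu(\tau),\mu^*\rangle$ tend to zero, while $\|\mu^*\|=1$. The correlation of $Y(\mu(\tau))$ and $Y(\mu^*)$ tends to $C^{-1/2}$. Theorem 3.1 gives the claims. ∎

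With random labels, the inconsistency is about $1/4$ for two contexts and $1/3$ for four. With $\rho=3$ and four contexts, the network's error is about 0.13% and its limit's is about 6.7%. Taking $C\gg\rho^2\gg1$ drives the two errors to $0$ and $1/2$.

### 4.3 The Sample Size Decides Whether Late Training Helps

Lippl et al. (2022) suggest that generalization may improve throughout training. In our model this depends on $N/\sqrt D$.

**Corollary 4.3.** *Let $\rho>0$ and $H\ge2$. If $N\gg\sqrt D$, then $\mu^*$ is uniform and $\mathcal E(\mu(\tau))$ is nonincreasing. If $N\ll\sqrt D$ and the $|a_h^{(0)}|$ are equal, then $\mathcal E(\mu(\tau))$ is almost surely strictly increasing.*

*Proof.* The error increases with $\|\mu\|^2$. Along (2), $\dot V$ is the variance of $\partial_hV$ under $\mu$, so it is nonnegative. For $\kappa=1$ we have $V=-\frac12\|\mu\|^2$, which proves the first claim. For (3), $\ln\|\mu(\tau)\|^2=\psi(2\tau)-2\psi(\tau)$, where $\psi(\tau)=\ln\sum_h\exp(\tau Z_h)$ is strictly convex. This proves the second. ∎

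## 5 Discussion

On these data, the question of Lippl et al. (2022) has a definite answer. Their SVM correctly predicts the end of training, and the inconsistency is a finite-time effect. However, no general finite-time version of their result can guarantee small constant inconsistency within $\exp\exp(o(\sqrt D))$ steps. This is so even for two hidden units and random, nearly orthonormal inputs. The SVM's test error also need not resemble the error reached in any feasible training run.

Our analysis takes $D\to\infty$ at fixed $H$ and $C$ and requires $N\ln N\ll D$. It does not cover the MNIST experiments, where $N$ and $D$ are comparable and the inputs are strongly correlated. The time scale in that regime remains open.

## A Proof of Theorem 3.1

We first prove a deterministic statement (A.1–A.3). We then verify its assumptions for random data (A.4) and compute the test predictions (A.5). Unmarked norms are Euclidean or operator norms.

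### A.1 A Deterministic Statement

Write $\tilde x_n=y_nx_n$. Let $A_h\in\mathbb R^{N\times CD}$ have $\tilde x_n$ in block $\gamma_h(x_n)$ of row $n$, and zeros elsewhere. The vector of margins is $q=\sum_hA_h\zeta_h$. Put
$$K_h=A_hA_h^\top,\quad e=N^{-1/2}(1,\dots,1)^\top,\quad P=I-ee^\top,\quad k_h=e^\top K_he,\quad d_h=PK_he .$$
For $\mu$ in the simplex, $K_\mu$, $k_\mu$ and $d_\mu$ denote the $\mu$-weighted averages.

**Assumption A.1.** The vector $Z$ is such that $V$ has a unique maximizer. For a constant multiple $\epsilon$ of $\Lambda^{-1/2}$ and all $h,j,l$:

- (a) $\|K_h-I\|\le\epsilon$ for large $D$.
- (b) $\frac\Lambda2(k_h-k_j)\to(1-\kappa)(Z_h-Z_j)$ and $\Lambda\langle d_h-d_j,d_l\rangle\to\kappa(1\{h=l\}-1\{j=l\})$.
- (c) $\sqrt N\|d_h\|_\infty\to0$.
- (d) $\|A_hW_h^{(0)}\|\to0$.

It follows that $\|d_h\|\le\epsilon$ and $k_h-k_j=O(\epsilon^2)$. Our scaling gives $\epsilon^2\ln N\to0$. By (c), $e-d_\mu$ has nonnegative entries. This is the regime in which all examples are support vectors (compare Hsu et al., 2021).

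**Definition A.2.** A sequence of networks *has profile $\mu$* if, after multiplying each network by a positive number,
$$\zeta_h=A_h^\top(\mu_he+o(1))+o(1)\,W_h^{(0)}\quad\text{for all }h.$$
Here the first $o(1)$ is a vector and the second is a scalar.

**Proposition A.3.** *Under Assumption A.1:*

1. *Every SVM-GLN has profile $\mu^*$ and normalized margin $(1+o(1))/\sqrt N$.*
2. *We have $\mu(\tau)\to\mu^*$, and $f_t$ has profile $\mu(\tau_t)$ uniformly over $t\ge N$.*
3. *Uniformly over $t$ with $\ln\ln t\ge60\ln(N/\epsilon)$, the normalized margin of $f_t$ is at least $(1-o(1))/\sqrt N$.*

### A.2 The SVM-GLN

Rescale a solution of (1) so that the numbers $\nu_h=\|\zeta_h\|$ sum to one, and let $\Gamma=\sqrt N\min_nq_n$.

For any $\mu$, the weights $\mu_hA_h^\top K_\mu^{-1}e$ have margin vector $e$. By Jensen's inequality, their norms sum to at most $(e^\top K_\mu^{-1}e)^{1/2}$. Optimality and the Schur complement formula give
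$$\Gamma^2\ge(e^\top K_\mu^{-1}e)^{-1}=k_\mu-\|d_\mu\|^2+O(\epsilon^3).$$
Conversely, $\lambda=e-d_\nu$ is nonnegative with $\langle e,\lambda\rangle=1$. So $\Gamma\le\langle q,\lambda\rangle\le\sum_h\nu_h\|A_h^\top\lambda\|$, and
$$\Gamma^2\le\lambda^\top K_\nu\lambda=k_\nu-\|d_\nu\|^2+O(\epsilon^3).$$
Thus $\Gamma\to1$. Comparing the two bounds at $\mu=\mu^*$ and using (b) gives $V(\nu)\ge V(\mu^*)-o(1)$. Hence $\nu\to\mu^*$.

Next, $1-o(1)\le\langle q,e\rangle=\sum_h\langle\zeta_h,A_h^\top e\rangle$, and term $h$ is at most $\nu_h(1+o(1))$. Each term is therefore $\nu_h+o(1)$, which implies $\|\zeta_h-\nu_hA_h^\top e\|\to0$. An optimal $\zeta_h$ lies in the row space of $A_h$, so (a) yields part 1.

### A.3 Gradient Descent

Changing the signs of $a_h$ and $W_h$ together does not affect training, so assume $a_h^{(0)}>0$. Let $\alpha_h=K_h^{-1}A_hW_h$. A superscript $+$ marks the next step. Gradient descent reads
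$$\alpha_h^+=\alpha_h+a_hr,\qquad a_h^+=a_h+\alpha_h^\top K_hr,\qquad r_n=\frac{\eta}{N(1+\exp q_n)},$$
where $q=\sum_ha_hK_h\alpha_h$. Also $W_h=W_h^{(0)}+A_h^\top(\alpha_h-\alpha_h^{(0)})$.

Call $\delta=\langle e,r\rangle$ the *length* of the step, so that $0<\delta\le\|r\|\le\eta/\sqrt N$. Let $q_*=\max(0,\min_nq_n)$. Then $\frac{\eta}{2N}\exp(-q_*)\le\|r\|_\infty\le\frac\eta N\exp(-q_*)$ and $\|r\|_1=\sqrt N\delta$. Therefore
$$\frac{\eta\exp(-q_*)}{2N^{3/2}}\le\delta\le\frac{\eta\exp(-q_*)}{\sqrt N},\qquad \|r\|^2\le\frac{\eta\exp(-q_*)}{\sqrt N}\,\delta. \tag{4}$$
Since $r_n/\|r\|_1\le2\exp(q_*-q_n)$ and $2u\exp(-u)\le1$ for all $u$, we also have
$$\langle q,r\rangle\le\delta\sqrt N\,(q_*+N). \tag{5}$$

We describe unit $h$ by
$$m_h=\langle e,\alpha_h\rangle,\qquad u_h=\alpha_h/m_h=e+v_h,\qquad \theta_h=a_h/m_h,\qquad J_h=\theta_h^2-u_h^\top K_hu_h .$$
Thus $v_h\perp e$, and
$$\theta_h^2=k_h+2\langle d_h,v_h\rangle+v_h^\top K_hv_h+J_h. \tag{6}$$
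With $\vartheta_h=\theta_h/(1+\theta_h\delta)$, the updates give the exact identities
$$m_h^+=(1+\theta_h\delta)m_h,\qquad u_h^+=u_h+\vartheta_h(r-\delta u_h), \tag{7}$$
$$(1+\theta_h\delta)^2J_h^+=J_h+(u_h^\top K_hr)^2-\theta_h^2\,r^\top K_hr. \tag{8}$$
Equation (8) is a discrete form of the balance between layers (Du et al., 2018). Finally, put
$$M=\sum_hm_h^2,\qquad p_h=m_h^2/M,\qquad J=\max_h|J_h|.$$

#### A.3.1 Initial alignment

While $a$ and $\alpha$ are bounded, $\|q\|=O(1)$ and $r=\frac{\eta}{2\sqrt N}(e+O(N^{-1/2}))$. The iteration is then an Euler scheme for $\dot a_h=\langle e,\alpha_h\rangle$, $\dot\alpha_h=a_he$, with an $o(1)$ error in the vector field. By (d) and Grönwall's inequality, for each fixed $S$, at step $t_0=\lceil2S\sqrt N/\eta\rceil$,
$$a_h=a_h^{(0)}\cosh S+o(1),\qquad \alpha_h=a_h^{(0)}(\sinh S)\,e+o(1).$$
Let $S\le\ln N$ tend to infinity slowly enough that this remains true. Then $t_0\le N$. At step $t_0$ we have $p=\mu(0)+o(1)$, $M\to\infty$, $M\le N^3$, and $\|v_h\|+J\to0$.

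Choose $\omega_0\to0$ that is at least $N^{-1/4}$ and at least the value of $\max_h\|v_h\|+J$ at $t_0$. For $t\ge t_0$, define a clock and an error envelope by
$$s_t=\sum_{t_0\le i<t}\delta_i,\qquad \omega_t=\epsilon^2+\omega_0\exp(-s_t/8).$$

#### A.3.2 Alignment persists forever

Let $g=\langle q,e-r/\delta\rangle/M$. Since $r_n$ decreases with $q_n$, Chebyshev's sum inequality gives $g\ge0$. Put
$$\bar\theta=\sum_hp_h\theta_h,\quad \bar v^2=\sum_hp_h\|v_h\|^2,\quad X=\sum_hp_h\theta_h^2,\quad \Psi=X-k_1+c_0\epsilon^2+2J.$$
By (6), we can fix the constant $c_0$ so that $\Psi\ge\frac12\bar v^2+J$ always holds.

**Lemma A.4.** *Uniformly over $t\ge t_0$, we have $a_h,m_h>0$, and the quantities $\Psi$, $J$, $\|v_h\|^2$, $|\theta_h-\theta_j|$ and $\|v_h-v_j\|$ are $O(\omega_t)$. Moreover,*
$$\|r\|^2\le\eta\delta\big(2N^{-1/2}g+\omega_0\exp(-s/8)\big), \tag{9}$$
$$\Psi^+\le(1-\delta/2)\Psi-\delta g+c_1\delta\omega \tag{10}$$
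*for a constant $c_1$.*

*Proof.* We show by induction that $a_h,m_h>0$, $\Psi\le B\omega$ and $\max_h\|v_h\|^2\le4B\omega$, for a large constant $B$. This holds at $t_0$. Suppose that it holds through step $t$. Implied constants below do not depend on $B$, once $D$ is large in terms of $B$.

The hypothesis gives $\theta_h=1+o(1)$ and $q/M=\sum_hp_h\theta_hK_hu_h=e+o(1)$. By (7), $M\ge\exp s$. Positivity persists to the next step because $\|r\|=o(1)$.

*The discretization error.* If $g\ge\frac12$ or $s\le2\ln N$, then (9) follows directly from (4). Otherwise $M\ge N^2$ and $\langle q,r\rangle/\delta=\langle q,e\rangle-gM\ge M/3$. Then (5) gives $q_*\ge M^{3/4}/3-M^{1/2}\ge s$, and (9) again follows from (4).

*The potential.* Since $X=\sum_ha_h^2/M$, the updates and (8) give
$$X^+-X=2\langle q,r\rangle/M-2\bar\theta\delta X+O(\|r\|^2), \tag{11}$$
$$J^+\le(1-\tfrac32\delta)J+O(\|r\|^2). \tag{12}$$
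Also $\langle q,r\rangle/M=\delta(\langle q,e\rangle/M-g)$, and
$$\langle q,e\rangle/M=\sum_hp_h\theta_h(k_h+\langle d_h,v_h\rangle)=\bar\theta k_1+O(\epsilon^2+\epsilon\bar v).$$
Combining these,
$$\Psi^+-\Psi\le\delta\big[-2\bar\theta\Psi+(4\bar\theta-3)J-2g+O(\epsilon^2+\epsilon\bar v)\big]+O(\|r\|^2).$$
Now use $J\le\Psi$, the bound $O(\epsilon\bar v)\le\Psi/4+O(\epsilon^2)$, and (9). This proves (10), with $c_1$ independent of $B$. Because $\omega^+\ge(1-\delta/8)\omega$, we obtain $\Psi^+\le B\omega^+$ if $B\ge3c_1$.

*Comparison of units.* By (6), $|\vartheta_h-\vartheta_j|\le|\theta_h-\theta_j|=O(B\omega)$. By (7),
$$v_h^+-v_j^+=(1-\vartheta_h\delta)(v_h-v_j)+(\vartheta_h-\vartheta_j)(r-\delta u_j).$$
Unroll this recursion from $t_0$ to $t+1$. The initial term has norm at most $2\omega_0\exp(-s_{t+1}/2)$. Since $r\ge0$ and $\omega_i\le\omega_{t+1}\exp((s_{t+1}-s_i)/8)$, the remainder is bounded entrywise in absolute value by
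$$O(B\omega_{t+1})\sum_{t_0\le i\le t}\exp\big(-\tfrac38(s_{t+1}-s_i)\big)\big(r^{(i)}+\delta_i|u_j^{(i)}|\big).$$

Group the steps by the integer part of $s_{t+1}-s_i$. Each group has total length at most $2$, so $m_1$ and $a_1$ vary on it by a bounded factor. The sum $\sum_ia_1^{(i)}r^{(i)}$ over a group is an increment of $\alpha_1$ and thus has norm $O(m_1)$. As all its terms are nonnegative, $\|\sum_ir^{(i)}\|=O(1)$ on each group. Summing the geometric series gives $\|v_h^+-v_j^+\|=O(B\omega^+)$.

Finally, at step $t+1$ we have $\max_h\|v_h\|\le\bar v+O(B\omega)\le\sqrt{2B\omega}+O(B\omega)\le2\sqrt{B\omega}$. This closes the induction. ∎

By the lemma, $a_hm_h/M=p_h+o(1)$, $u_h=e+o(1)$ and $a_h/M=o(1)$. Dividing $f_t$ by $M$ shows that **$f_t$ has profile $p$**, uniformly over $t\ge t_0$. It remains to determine $p$.

Put $s^\circ=8\ln(N/\epsilon^3)$, which is $o(\epsilon^{-2})$. Call a step *late* if $s\ge s^\circ$. At late steps, $\omega\le2\epsilon^2$, and both $\exp(-s/8)$ and $N^{3/2}/M$ are at most $\epsilon^3$. Summing (10) over an interval $I$ of late steps, of total length $|I|$, gives
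$$\sum_I\delta g=O\big(\epsilon^2(1+|I|)\big). \tag{13}$$

#### A.3.3 The margin and the number of steps

By (7), $\ln M_t=\ln M_{t_0}+(2+o(1))s_t$. Since $q_*\le M$, (4) gives $t-t_0\le2\eta^{-1}N^{3/2}s_t\exp(M_t)$. Hence $s_t\to\infty$ as $t\to\infty$, and
$$\ln\ln t\le(2+o(1))s_t+4\ln N. \tag{14}$$

Suppose that $s_t\ge s^\circ+1$. The steps $i<t$ with $s_i\ge s_t-\epsilon-N^{-1/4}$ have total length at least $\epsilon$. By (13), one of them has $g=O(\epsilon)$. At that step, (5) gives $q_*\ge(1-o(1))M_t/\sqrt N$. In particular $M_tL=o(1)$ there.

The loss does not increase from that step to step $t$. Indeed, the logistic loss $\ell$ satisfies $|\ell'|\le\ell$ and $\ell''\le\ell$, so $\|\nabla L\|=O(\sqrt ML)$ and $\|\nabla^2L\|=O(ML)$. When $ML=o(1)$, each margin changes by $o(1)$ along a step. The Hessian is then $o(1)$ on the whole segment, and the step is a descent step.

Since $\ell(\min_nq_n)\le NL$, the minimum margin falls by at most $\ln(2N)$ between the two steps. At step $t$ we therefore have
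$$\min_nq_n\ge(1-o(1))M_t/\sqrt N. \tag{15}$$
As $\sum_h\|\zeta_h\|=(1+o(1))M$, equations (14) and (15) prove part 3 of Proposition A.3.

If $s_t\ge s^\circ+2$, the steps with $s_i\in[s_t-1,s_t)$ have total length at least $\frac12$. By (4) and (15), each has length at most $\exp(-M_t/(10\sqrt N))$. Hence $\ln\ln t\ge(2-o(1))s_t-O(\ln N)$. Both $s^\circ$ and $\ln N$ are $o(\Lambda)$, so together with (14) this gives
$$\tau_t=(1+o(1))\,\frac{2s_t}{\Lambda}+o(1)\quad\text{uniformly over }t\ge N. \tag{16}$$

#### A.3.4 The slow dynamics

By (7), one step changes $\ln(p_h/p_j)$ by
$$2\ln\frac{1+\theta_h\delta}{1+\theta_j\delta}=(1+o(1))\,\delta\,(\theta_h^2-\theta_j^2)=O(\delta\omega). \tag{17}$$
The total change before the first late step is thus $O(\omega_0+\epsilon^2s^\circ)=o(1)$.

Now let $I$ be an interval of late steps with $|I|=O(\epsilon^{-2})$. All estimates are uniform in the position of $I$. Equations (9) and (13), followed by (12), give
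$$\sum_I\|r\|^2=o(1),\qquad \sum_I\delta J=o(1). \tag{18}$$

At each step put $\lambda=e-d_p\ge0$. The number $\langle q,\lambda\rangle$ is positive and at least $\sqrt N\min_nq_n$, so it is at least $\sqrt Nq_*$. Equations (5) and (11) yield
$$X^+-X\le2\delta\Big[\sum_hp_h\theta_h\lambda^\top K_hu_h-\bar\theta X\Big]+O(\delta\epsilon^3+\|r\|^2).$$
We have $\theta_h-\bar\theta=O(\epsilon^2)$, $\sum_hp_h(\theta_h-\bar\theta)=0$ and $\lambda^\top K_hu_h=1+O(\epsilon)$. The bracket is therefore
$$\bar\theta\sum_hp_h(\lambda-u_h)^\top K_hu_h+O(\epsilon^3+J).$$
The vector $\lambda-u_h$ is orthogonal to $e$. By Lemma A.4,
$$\lambda-u_h=-(d_p+v_1)+O(\epsilon^2),\qquad PK_hu_h=d_h+v_1+O(\epsilon^2),$$
and both vectors have norm $O(\epsilon)$. So the bracket equals $-\bar\theta\|v_1+d_p\|^2+O(\epsilon^3+J)$.

Sum over $I$, using (18) and $X-k_1=O(\epsilon^2)$. This gives $\sum_I\delta\|v_1+d_p\|^2=o(1)$. By the Cauchy–Schwarz inequality,
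$$\epsilon\sum_I\delta\,\|v_1+d_p\|=o(1). \tag{19}$$

Finally, (6) and Lemma A.4 give
$$\theta_h^2-\theta_j^2=k_h-k_j+2\langle d_h-d_j,v_1\rangle+O(\epsilon^3+J).$$
Insert this in (17), use (19) to replace $v_1$ by $-d_p$, and apply (b). The change of $\ln(p_h/p_j)$ over $I$ is
$$\sum_I\frac{2\delta}{\Lambda}\big(\partial_hV(p)-\partial_jV(p)\big)+o(1). \tag{20}$$

#### A.3.5 Uniformity in time

In the coordinates $\ln(\mu_h/\mu_1)$, the vector field of (2) is bounded and globally Lipschitz. Measure time by $2s/\Lambda$. By (20) and Grönwall's inequality, on any time window of bounded length, $p$ stays within $o(1)$ in these coordinates of the solution of (2) with the same starting point. This is uniform over windows. In particular, $p^{(t)}=\mu(2s_t/\Lambda)+o(1)$ while $s_t/\Lambda$ is bounded.

For unbounded times we use the standard Lyapunov function $\mathcal K(\mu)=\sum_h\mu_h^*\ln(\mu_h^*/\mu_h)$ (Hofbauer and Sigmund, 1998). It is Lipschitz in the same coordinates. Along (2), concavity of $V$ gives
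$$\dot{\mathcal K}=-\langle\mu^*-\mu,\nabla V(\mu)\rangle\le V(\mu)-V(\mu^*)\le0 .$$
The maximizer is unique and $\mathcal K$ is continuous at $\mu^*$. So for every $\beta>0$ there is $\beta'>0$ such that $\dot{\mathcal K}\le-\beta'$ whenever $\mathcal K\ge\beta$. Thus $\mathcal K(\mu(\tau))\to0$, and $\mu(\tau)\to\mu^*$ by Pinsker's inequality.

Choose $T$ with $\mathcal K(\mu(T))\le\beta$, and divide the time after $T$ into windows of length between $1$ and $2$. For large $D$, the first window starts with $\mathcal K(p)\le2\beta$. Any window that starts this way has $\mathcal K(p)\le3\beta$ throughout, and ends with
$$\mathcal K(p)\le\max(\beta,2\beta-\beta')+o(1)\le2\beta .$$
Since $\beta$ is arbitrary, $p^{(t)}=\mu(2s_t/\Lambda)+o(1)$ uniformly over all $t\ge t_0$.

The curve $\mu(\cdot)$ is Lipschitz and has a limit, so (16) allows us to replace $2s_t/\Lambda$ by $\tau_t$. This completes the proof of Proposition A.3. ∎

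### A.4 Random Data Satisfy the Assumption

We show that Assumption A.1 holds in probability. Let $\iota=(ND)^{-1/4}$. Then $\|\xi\|=O(\iota)$ and $D^{-1/2}\le\iota$, and both $\sqrt N\iota$ and $\sqrt D\iota^2$ tend to zero.

Condition on $\xi$ and the gate normals. They span a space $U$ of bounded dimension. Write $\tilde x_n=\xi+z_n^U+z_n^\perp$, splitting $y_nz_n$ along $U$ and $U^\perp$. The $z_n^\perp$ are independent $\mathcal N(0,I/D)$ vectors in dimension $D'=D-O(1)$. They are independent of the contexts and of the $z_n^U$. The blocks of $A_h^\top e$ are
$$S_{hc}=N^{-1/2}\sum_{n:\gamma_h(x_n)=c}\tilde x_n .$$

**The low-dimensional part.** The normals have pairwise inner products $O_P(D^{-1/2})$. The signal shifts each standardized gate input by $O_P(\iota)$. So the law of $(\gamma_h(x))_h$ is within $O_P(\iota)$ of uniform.

We have $\mathbb E[yz1\{\gamma_h(z)=c\}]=0$, and $\gamma_h(x)\ne\gamma_h(z)$ only on slabs of standardized width $O_P(\iota)$. Hence $\mathbb E[z_n^U1\{\gamma_h(x_n)=c\}]=O_P(\iota D^{-1/2})$. Each summand of $S_{hc}^U$, before the factor $N^{-1/2}$, thus has mean $\xi/C+O_P(\iota^2)$ and second moment $O(\iota^2)$. Therefore
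$$S_{hc}^U=\sqrt N\,\xi/C+O_P(\iota). \tag{21}$$

**Conditions (a) and (d).** With probability at least $1-2\exp(-N/2)$, the singular values of a standard Gaussian $N\times D'$ matrix lie within $2\sqrt N$ of $\sqrt{D'}$ (Davidson and Szarek, 2001). Also $\sum_n\|\xi+z_n^U\|^2\le(2\rho+o_P(1))\sqrt{N/D}$. With probability tending to one, the Gram matrix $G$ of the $\tilde x_n$ therefore satisfies $\|G-I\|\le(6+2\rho)\sqrt{N/D}$.

After sorting the examples by context, $K_h-I$ is block diagonal, and its blocks are principal submatrices of $G-I$. This gives (a) with $\epsilon=(6+2\rho)/(\sigma\sqrt\Lambda)$. Condition (d) follows from $\mathbb E\|A_hW_h^{(0)}\|^2=O(N\iota^2)$.

**The numbers $k_h$.** The vector $\bar S=\frac1C\sum_cS_{hc}$ does not depend on $h$, and
$$k_h=C\|\bar S\|^2+\sum_c\|S_{hc}-\bar S\|^2 .$$
By (21), the $U$-components contribute $O_P(\iota^2)=o_P(D^{-1/2})$ to the last sum.

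Given the contexts, the other components contribute $D^{-1}\sum_{i\le D'}Q_h^{(i)}$. The vectors $(Q_h^{(i)})_h$ are i.i.d. Gaussian quadratic forms with bounded moments. The mean of $Q_h^{(i)}$ is exactly $1-1/C$ for every $h$. As the empirical context frequencies become uniform, the $Q_h^{(i)}$ converge, with their moments, to independent $\chi^2_{C-1}/C$ variables of variance $2\sigma^2$. Lyapunov's central limit theorem gives, jointly in $h$ and $j$,
$$\sqrt D\,(k_h-k_j)\Rightarrow\sqrt2\,\sigma\,(Z_h-Z_j). \tag{22}$$
Since $\Lambda\sigma/\sqrt{2D}\to1-\kappa$, this is the first half of (b), in distribution.

**The vectors $d_h$.** Entry $n$ of $K_he$ is $\langle\tilde x_n,S_{h\gamma_h(x_n)}\rangle$. We split it into three parts.

By (21), the $U$-part is a constant plus $o_P(1)(D^{-1/2}+\|z_n^U\|)$, uniformly in $n$. The diagonal part $N^{-1/2}\|z_n^\perp\|^2$ is a constant plus a vector of norm $O_P(D^{-1/2})$. The projection $P$ removes the constants. What remains of these two parts has Euclidean norm $o_P(\sqrt{N/D})$ and maximum norm $O_P(\sqrt{\ln N/D})$.

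The third part is
$$b_{hn}=N^{-1/2}\sum_{m\ne n}1\{\gamma_h(x_m)=\gamma_h(x_n)\}\langle z_n^\perp,z_m^\perp\rangle .$$
Given the contexts and $z_n^\perp$, it is centered Gaussian with variance at most $\|z_n^\perp\|^2/D$. So $\|b_h\|_\infty=O_P(\sqrt{\ln N/D})$. Since $N\ln N=o(D)$, this proves (c).

Given the contexts, the mean of $\langle b_h,b_j\rangle$ is $D'/(ND^2)$ times the number of ordered pairs of distinct examples that agree at both gates $h$ and $j$. This mean is $\frac ND(C^{-2}+\sigma^21\{h=j\}+o_P(1))$.

To bound the variance, expand $N\langle b_h,b_j\rangle$ into terms $\langle z_n^\perp,z_m^\perp\rangle\langle z_n^\perp,z_{m'}^\perp\rangle$. By sign symmetry, a term with $m\ne m'$ is correlated only with terms having the same pair $\{m,m'\}$. The covariance is $O(D^{-2})$ for equal $n$ and $O(D^{-3})$ otherwise. Two terms with $m=m'$ are independent unless they share an index, and then their covariance is $O(D^{-2})$. So the variance of $\langle b_h,b_j\rangle$ is $O(N/D^2+N^2/D^3)=o(N^2/D^2)$.

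Finally, $\mathbb E\langle e,b_h\rangle^2\le2/D$, so applying $P$ has a negligible effect. We conclude that
$$\langle d_h,d_j\rangle=\frac ND\big(C^{-2}+\sigma^21\{h=j\}+o_P(1)\big),$$
which is the second half of (b).

### A.5 Test Predictions

Equation (21) and second moment bounds give the following limits in probability:
$$\sqrt D\langle S_{hc},\xi\rangle\to\frac\rho C,\quad \|S_{hc}^U\|\to0,\quad \|S_{hc}^\perp\|^2\to\frac1C,\quad \langle S_{hc}^\perp,S_{jc'}^\perp\rangle\to\frac1{C^2}\ \ (h\ne j), \tag{23}$$
$$D\sum_n\langle\tilde x_n,\xi\rangle^2\to\rho^2,\qquad \sqrt D\langle W_{hc}^{(0)},\xi\rangle\to0. \tag{24}$$

Apart from (22), everything we need from the training problem is the convergence in probability of finitely many statistics to constants. For (a), the statistic is an indicator. By Skorokhod's representation theorem, we can couple these statistics and (22) so that they converge almost surely. We then draw each training problem from its conditional law given its statistics. Fix an outcome on which all the limits hold and $V$ has a unique maximizer. Proposition A.3 applies to it.

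For a fresh example, let $T_h=C\sqrt D\langle S_{h\gamma_h(x)},yx\rangle$. By (23), the $U$-part of $T_h$ tends to $\rho$ in probability. Given the test contexts, the remaining parts are jointly centered Gaussian, with covariances tending to $1+(C-1)1\{h=j\}$. Thus
$$(T_h)_h\Rightarrow\big(\rho+G_0+\sqrt{C-1}\,G_h\big)_h .$$

Let $f$ have profile $\mu$, rescaled as in Definition A.2, and put $\Delta_h=\zeta_h-\mu_hA_h^\top e$. Over the fresh example, (24) and the Cauchy–Schwarz inequality give
$$D\,\mathbb E\langle\Delta_{hc},yx\rangle^2=D\langle\Delta_{hc},\xi\rangle^2+\|\Delta_{hc}\|^2=o(1).$$
Hence $C\sqrt D\,yf(x)=\sum_h\mu_hT_h+o(1)$ in mean square.

The scaled test margins of two networks with profiles $\mu$ and $\nu$ therefore converge jointly to $(Y(\mu),Y(\nu))$. Each $Y(\mu)$ has variance at least one and the simplex is compact. So errors and inconsistencies converge to $\mathcal E$ and $\mathcal I$, uniformly over the profiles.

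Lastly, a network with profile $\mu$ has shares $\mu+o(1)$. By (a) and (d), its rescaled vector of training margins is $e+o(1)$, so the fraction of nonpositive margins is $o(1)$. Theorem 3.1 now follows from Proposition A.3, using $N/\epsilon\le D^2$ for part 3. ∎
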